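# Almost Global Tracking under Total Sensor Failure for Generic Damped Robotic Manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers robotic manipulators in which every sensor has failed. We show that almost every revolute arm with at least three joints, viscous joint friction and a known model can still be controlled from an unknown initial state. For any uniformly continuous reference and any tolerance, one smooth, bounded, open-loop torque makes the arm converge exponentially, from almost every initial position and velocity, to a motion within that tolerance. Angles are understood modulo $2\pi$. If gravity exerts no torque about the base axis, an unavoidable constant base offset remains. A randomized version works for every initial state with probability one, and still meets the tolerance under small actuator faults and model errors. If the torque need not be bounded, the position error can be driven to zero. The proof rests on a global controllability property of two copies of the arm that share one torque. It gives no numerical bound on the torque or the settling time.

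## 1. Introduction

A sensor failure is total when the measurement carries no information about the state. The usual remedy for a sensor fault is an observer, which needs some information to survive. In [1], Ebrahimi et al. combine an adaptive fault observer with terminal sliding mode control and a performance funnel. They allow faults of unknown size and rate, and their second example corrupts every joint sensor. Their funnel constrains the estimated position, while their bound on the true position depends on the fault rate. In [2], a failed joint sensor is replaced by torque sensors and accelerometers. In [3], prescribed performance is obtained without velocity measurements, but with all joint positions.

It is natural to ask what can be guaranteed about the true position regardless of the fault. Since a fault can freeze every reading, this is a question about open-loop control.

In [4], open-loop stable periodic robot motions are found by numerical optimization. In [5], this approach is applied to manipulators, with the aim of building arms that work when feedback is impossible. In [6] and [7], equilibria are stabilized by oscillating parameters, subject to a trace condition. In [8] and [9], the effect of oscillatory forces on a mechanical system is described by an averaged potential. For manipulators, these methods give local stability of selected motions. Local stability does not resolve a total sensor failure, because the controller cannot know whether the arm is near the desired motion.

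Global results exist for other systems. In [10], polygonal parts are oriented up to symmetry without sensors. In [11], ensembles of mechanical systems with constant inertia are steered by controlled nonlinear potentials. Joint torques provide no such potentials, since they apply the same generalized force in every state.

The objective of this paper is global open-loop tracking by joint torques alone. To our knowledge, this has not been obtained before. The main contributions are:

1. A proof that one torque can bring a second copy of the arm, from any state, arbitrarily close to a nominal copy that never leaves a thin tube around the reference (modulo symmetry).
2. A bounded open-loop torque that achieves any prescribed steady-state tolerance from almost every initial state, with a robust randomized version.
3. Exact asymptotic position tracking from almost every initial state when the torque is not required to be bounded.
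4. Three finite conditions on the inertia matrix that suffice for these results for almost every viscous friction, and a proof that they hold for almost every planar or spatial arm with $n\ge3$ joints.

The principle that local contraction and two-point controllability imply synchronization under random inputs is known [12, 13]. Our work is to establish its hypotheses for manipulators under the tube constraint.

**Notation.** The vectors $e_i$ are the standard basis, and $\|\cdot\|$ is the Euclidean norm. The *shape* of a posture $q$ is $(q_2,\dots,q_n)$. Positive constants $c,C$ may change from line to line.

## 2. Problem Overview

Consider a serial arm with $n$ revolute joints,

$$M(q)\ddot q+D(q,\dot q)\dot q+B\dot q+G(q)=\tau. \tag{1}$$

Here $M>0$ is the inertia matrix, $D\dot q$ collects the Coriolis and centrifugal terms, $G=\nabla U$ is the gravity torque, and $B=\operatorname{diag}(b_1,\dots,b_n)>0$. This is the model of [1] with viscous friction added. The measurement is $y_f=q+f$ with $f$ arbitrary, and we do not use it.

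We need the following standard properties. The functions $M$ and $U$ are trigonometric polynomials, $M$ is independent of $q_1$, and $U$ has degree at most one in $q_1$. The entry $M_{nn}$ is constant. For $i<n$, the entry $M_{in}$ depends only on $q_{i+1},\dots,q_n$ and has degree at most one in $q_{i+1}$.

Call the arm *upright* if $\partial_1U\equiv0$, as for a vertical base axis, and *tilted* otherwise. Define

$$(\Sigma,d)=\begin{cases}(2\pi\mathbb Z^n,\ 2n)&\text{for a tilted arm},\\ (2\pi\mathbb Z^n+\mathbb Re_1,\ 2n-1)&\text{for an upright arm}.\end{cases}$$

If $q(t)$ solves (1), so does $q(t)+\sigma$ for every $\sigma\in\Sigma$. Tracking is therefore possible only modulo $\Sigma$, and $d$ is the dimension of the state space modulo $\Sigma$.

Put $W=M^{-1}$, $m=Me_n$ and $K=(m')^TWm'$, where $m'$ is the Jacobian of $m$. Let $\mathfrak g$ be the real Lie algebra generated by the vector fields $Y_i=We_i$. We make three assumptions.

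- **A1.** $M_{11}$ is not constant, and no $M_{1i}$ vanishes identically.
- **A2.** At some posture, $WK$ has $n$ distinct eigenvalues.
- **A3.** At some posture, every $n$-jet (Taylor polynomial of order $n$) of a vector field independent of $q_1$ is the jet of an element of $\mathfrak g$.

For a reference $y_d$, define

$$l^*=\liminf_{T\to\infty}\frac1{dT}\int_0^T\operatorname{tr}\big(BW(y_d(t))\big)\,dt>0.$$

Our control law is the torque of a nominal motion $\bar q$:

$$\tau=M(\bar q)\ddot{\bar q}+D(\bar q,\dot{\bar q})\dot{\bar q}+B\dot{\bar q}+G(\bar q). \tag{2}$$

**Theorem 1.** *Let $n\ge3$ and let A1–A3 hold. For almost every $B$ the following is true. Let $y_d:[0,\infty)\to\mathbb R^n$ be uniformly continuous, $\mu>0$ and $0<l<l^*$. There is a random smooth motion $\bar q$, chosen independently of the state, such that $\|\bar q-y_d\|\le\mu/2$, the torque (2) has a deterministic bound, and the following statements hold.*

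*(i) For every initial state, with probability one there are $\sigma\in\Sigma$ and $C$ such that*

$$\|q(t)-\bar q(t)-\sigma\|+\|\dot q(t)-\dot{\bar q}(t)\|\le Ce^{-lt},\qquad t\ge0. \tag{3}$$

*(ii) Almost every realization of (2) is a single deterministic torque for which (3) holds on an open set of initial states of full Lebesgue measure, with $\sigma$ and $C$ depending on the state.*

*(iii) Let $T_s$ be the least time after which $\operatorname{dist}(q-y_d,\Sigma)\le\mu$ holds forever. There are $c,C>0$ such that, for every initial state,*

$$\Pr(T_s>t)\le C(1+\|\dot q(0)\|)e^{-ct}.$$

*This estimate persists, with the same torque, under sufficiently small changes of the physical parameters and sufficiently small bounded additive actuator faults $u_f(t)$.*

**Corollary 1.** *For the same arms and references, there is a smooth open-loop torque, not necessarily bounded, such that $\operatorname{dist}(q(t)-y_d(t),\Sigma)\to0$ for almost every initial state.*

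**Theorem 2.** *For every $n\ge3$, A1–A3 hold for almost every planar arm and for almost every spatial arm, with respect to Lebesgue measure on the link parameters.*

**Remark 1:** *In particular, a generic damped, fully actuated triple pendulum with a fixed pivot can be raised from almost any state and held near its inverted position by a prerecorded torque.*

To describe the error dynamics, put $H(q,p)=\frac12p^TW(q)p$, $p=M(q)\dot q$ and $\bar p=M(\bar q)\dot{\bar q}$. The error $z=(\tilde q,\tilde p)=(q-\bar q,p-\bar p)$ satisfies

$$\begin{aligned}\dot{\tilde q}&=W(q)p-W(\bar q)\bar p,\\ \dot{\tilde p}&=H_q(\bar q,\bar p)-H_q(q,p)+G(\bar q)-G(q)-B\dot{\tilde q}.\end{aligned} \tag{4}$$

We write $|z|$ for the distance from $z$ to the invariant set $\Sigma\times\{0\}$. Since $H$ is independent of $q_1$, the quantity $\Lambda=\tilde p_1+b_1\tilde q_1$ obeys

$$\dot\Lambda=G_1(\bar q)-G_1(q). \tag{5}$$

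Thus $\dot\Lambda$ is bounded independently of the control.

The acceleration $\ddot{\bar q}$ does not occur in (4). We may therefore use continuous, piecewise linear nominal motions, which we call *maneuvers*. A *loop* is a maneuver that ends where it starts.

Every maneuver can be approximated by smooth motions with the same duration and endpoints that are constant near both ends, with velocities that stay bounded and converge in $L^1$. By Grönwall's inequality, the flows of (4) then converge in $C^1$ on compact sets. We call this *smoothing*.

## 3. Local Contraction Design

This section supplies the local ingredient. The global argument is in Section 4.

### 3.1. Shaking the Last Joint

Fix a posture $q^*$ and put $m^*=m(q^*)$. Since $Wm=e_n$ and $M_{nn}$ is constant,

$$m^{*T}W(q)m^*=M_{nn}+(m(q)-m^*)^TW(q)(m(q)-m^*).$$

Hence $H_{qq}(q^*,m^*)=K(q^*)$.

Let $\dot{\bar q}$ alternate between $\sqrt\lambda\,e_n$ and $-\sqrt\lambda\,e_n$ on equal time intervals. As their length tends to zero, the terms odd in $\bar p$ average out. The transition matrix of the linearization of (4) at $z=0$ converges to that of

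$$\dot{\tilde q}=W\tilde p,\qquad \dot{\tilde p}=-(U''+\lambda K)\tilde q-BW\tilde p,$$

with all matrices evaluated at $q^*$. Every piecewise constant $\lambda(t)\ge0$ is realized in this sense by arbitrarily small loops.

Choose $\Phi=(\phi_0,\dots,\phi_{n-1})$ with $\Phi^TM\Phi=I$ and $\Phi^TK\Phi=\kappa=\operatorname{diag}(\kappa_j)$. Since $Ke_1=0$, we can take $\phi_0=e_1/\sqrt{M_{11}}$ and $\kappa_0=0$. In the coordinates $\tilde q=\Phi x$, $v=\Phi^T\tilde p$, the system matrix is $A+\lambda N_\kappa$, where

$$A=\begin{pmatrix}0&I\\-S&-\beta\end{pmatrix},\quad N_\kappa=\begin{pmatrix}0&0\\-\kappa&0\end{pmatrix},\quad S=\Phi^TU''\Phi,\quad\beta=\Phi^TB\Phi. \tag{6}$$

We call $q^*$ *good* if the following conditions hold.

- **G1.** The $\kappa_j$ are distinct.
- **G2.** The graph on $\{1,\dots,n-1\}$ with an edge whenever $\beta_{jk}\ne0$ is connected.
- **G3.** For a tilted arm, $\partial_1^2U\neq0$ and $(s^2M+sB+U'')e_1=0$ has no solution $s\in\mathbb C$. For an upright arm, its only solution is $s=0$.
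- **G4.** $nb_1/M_{11}\ne\operatorname{tr}(BW)$.

**Proposition 1.** *For almost every $B$, good postures are dense.*

*Proof.* By analyticity, there is a countable dense set of postures at which G1 holds, all $M_{1i}\ne0$, and, for a tilted arm, $\partial_1^2U\ne0$. It suffices to show that each of them is good for almost every $B$.

For almost every $B$, we have $\beta_{jk}\ne0$ whenever the supports of $\phi_j$ and $\phi_k$ meet. If G2 failed, the hyperplane $\{x:e_1^TMx=0\}$, spanned by $\phi_1,\dots,\phi_{n-1}$, would be a sum of two nonzero subspaces with disjoint supports. Each is a proper subspace of its coordinate space, since no $M_{1i}$ vanishes. Their dimensions would then total at most $n-2$, a contradiction.

The second row of the equation in G3 is $s^2M_{21}+\partial_1\partial_2U=0$. It has at most two roots, both independent of $B$, and for an upright arm it gives $s=0$. For a tilted arm, the first row $s^2M_{11}+sb_1+\partial_1^2U=0$ holds at one of these roots for at most two values of $b_1$.

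Finally, G4 excludes one hyperplane of friction coefficients, since $W_{22}>0$. ∎

We fix such a $B$ from now on.

### 3.2. Transition Matrices of Short Loops

For an upright arm, we regard transition matrices as acting on $\mathbb R^d$ by deleting $\tilde q_1$.

**Proposition 2.** *At a good posture, every matrix in $SL_d(\mathbb R)$ is a limit of transition matrices of loops whose durations and diameters tend to zero.*

*Proof.* We use the saturation method of [14], working first in $\mathbb R^{2n}$. Let $\mathcal R_T$ be the closure of the set of transition matrices of $A+\lambda(t)N_\kappa$ over durations at most $T$. Define

$$\mathcal S=\bigcap_{T>0}\mathcal R_T,\qquad \mathcal L=\{Z:e^{tZ}\in\mathcal S\text{ for all }t\ge0\},\qquad\mathfrak h=\mathcal L\cap(-\mathcal L).$$

The set $\mathcal S$ is a closed semigroup, and large $\lambda$ shows that $N_\kappa\in\mathcal L$. By the Lie–Trotter formula, $\mathcal L$ is a closed convex cone. Hence $\mathfrak h$ is a vector space, and it is invariant under conjugation by $e^Z$ for $Z\in\mathfrak h$.

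The same formula gives the following rule. If $g_k^{\pm1}\in\mathcal S$, $Z_k\in\mathcal L$ and $\varepsilon_k\downarrow0$, then

$$\varepsilon_k(g_kAg_k^{-1}+Z_k)\to Z\quad\Longrightarrow\quad Z\in\mathcal L. \tag{7}$$

Indeed, the exponential of $t$ times the left side belongs to $\mathcal R_T$ whenever $T>t\varepsilon_k$.

*Step 1: reversing the stiffness.* Take the impulses $k_i$ and gaps $t_i$ given by Lemma 1 (Appendix A) for $\kappa$, and follow them by the same sequence in reverse order. For each $j$, the resulting solution $c_j(s)$ starts and ends with value $1$ and slope $0$. It is symmetric about the midpoint.

Form the corresponding product of the matrices $e^{(k_i/\varepsilon)N_\kappa}$ and $e^{\varepsilon t_iA}$. In the time $s=t/\varepsilon$, the equation between impulses is $x''+\varepsilon\beta x'+\varepsilon^2Sx=0$. Let $\Psi(\varepsilon)$ be the whole transition matrix in the variables $(x,x')$. At $\varepsilon=0$ the modes decouple, each with determinant one. Hence $\Psi_{11}(0)=\Psi_{22}(0)=I$ and $\Psi_{21}(0)=0$. Variation of constants gives

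$$\big(\partial_\varepsilon\Psi_{21}(0)\big)_{jk}=-\beta_{jk}\int c_jc_k'\,ds=0,$$

because the integrand is odd about the midpoint.

In the variables $(x,v)$, the product has blocks $\Psi_{11},\varepsilon\Psi_{12},\Psi_{21}/\varepsilon,\Psi_{22}$, so it tends to $I$. Replacing its first impulse $k_1/\varepsilon$ by $k_1/\varepsilon-t$ changes the limit to $e^{-tN_\kappa}$. Thus $N_\kappa\in\mathfrak h$.

Now $t^{-2}e^{tN_\kappa}Ae^{-tN_\kappa}\to N_{\kappa^2}$, so $N_{\kappa^2}\in\mathcal L$ by (7). Repeating the argument gives $N_{\kappa^{2^r}}\in\mathfrak h$ for all $r$. Normalizing and letting $r\to\infty$ isolates the largest $\kappa_j$. Subtracting its term and repeating isolates each of the others. Therefore

$$a_j\ell_j\in\mathfrak h,\qquad 1\le j\le n-1,$$

where $a_j$ is the unit column vector of the coordinate $v_j$, and $\ell_j$ is the row vector that reads $x_j$.

*Step 2: propagation by $A$.* Let $\mathcal T$ consist of the matrices $Z=a\ell\in\mathfrak h$ with $\ell a=0$ and $\ell Aa\ne0$. It contains each $a_j\ell_j$. Take $Z\in\mathcal T$, scaled so that $\ell Aa=1$. Since

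$$e^{tZ}Ae^{-tZ}+t^2Z=A-t[A,Z],$$

rule (7) gives $Z^0=[A,Z]\in\mathfrak h$.

Put $\alpha=\ell A^2a/2$, $\hat a=Aa-\alpha a$ and $\hat\ell=\ell A-\alpha\ell$. Then $\ell\hat a=\hat\ell a=1$, $\hat\ell\hat a=0$ and $Z^0=\hat a\ell-a\hat\ell$. Consequently,

$$e^{-2t}e^{tZ^0}Ae^{-tZ^0}\to\hat Z=\hat a\hat\ell,$$

so $\hat Z\in\mathcal L$. The matrix $\hat Z-Z\in\mathcal L$ generates a periodic rotation. Its negative therefore lies in $\mathcal L$, and $\hat Z\in\mathfrak h$.

For small $t$, the conjugate $e^{t\hat Z}Ze^{-t\hat Z}=Z+tZ^0-t^2\hat Z$ belongs to $\mathcal T$. Hence $[A,Z]\in\operatorname{span}\mathcal T$. This span is thus invariant under $[A,\cdot]$, and $\mathcal S$ contains the group $\Gamma$ generated by

$$I+r\,e^{tA}a_j\ell_je^{-tA},\qquad r,t\in\mathbb R,\quad 1\le j\le n-1.$$

*Step 3: identifying $\Gamma$.* Put $R_j=\operatorname{span}_kA^ka_j$ and $O_j=\bigcap_k\ker\ell_jA^k$. A $\Gamma$-invariant subspace either contains $R_j$ or lies in $O_j$. Since $\ell_kA^2a_j=-\beta_{kj}$, condition G2 implies that it either contains $R=\sum R_j$ or lies in $O=\bigcap O_j$.

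An eigenvector of $A$ in the complexification of $O$ yields a solution of the equation in G3. So does a left eigenvector annihilating $R$, since $S$ and $\beta$ are symmetric. For a tilted arm, it follows that $O=0$ and $R=\mathbb R^{2n}$. For an upright arm, these eigenvectors are the multiples of $(\tilde q,\tilde p)=(e_1,0)$ and of $\Lambda$, respectively. Neither extends to a Jordan chain, because $\Lambda(e_1,0)=b_1\ne0$. Hence $O=\mathbb R(e_1,0)$ and $R=\ker\Lambda$ are complementary. In both cases, $\Gamma$ acts irreducibly on $\mathbb R^d$.

By Lemma 2, it acts as $SL_d(\mathbb R)$ or as the full symplectic group of a form $\varpi$. The second case requires $d=2n$. In that case, since $e^{tA}$ normalizes $\Gamma$, the matrix $A_0=A+\frac{\operatorname{tr}\beta}{2n}I$ is $\varpi$-skew. Moreover, $\ell_j$ is a multiple of $\varpi(a_j,\cdot)$. Therefore

$$0=\ell_jA_0^2a_j=-\beta_{jj}+\operatorname{tr}\beta/n,\qquad j\ge1.$$

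This forces $\beta_{00}=\operatorname{tr}\beta/n$, contrary to G4. ∎

## 4. Global Capture Design

We now regard (4) as a control system with state $(\bar q,z)$ and input $\dot{\bar q}$. In this section, the maneuver may depend on the initial state. Section 5 removes this dependence.

### 4.1. The Singular Pairs

Let $\mathcal Z$ be the closed set of pairs $(\bar q,q)$ at which the map

$$\mathfrak g\to\mathbb R^{2n},\qquad Y\mapsto(Y(\bar q),Y(q))$$

is not onto. Membership in $\mathcal Z$ depends only on the two shapes.

**Proposition 3.** *For each $\bar q$, only finitely many shapes of $q$ modulo $2\pi$ satisfy $(\bar q,q)\in\mathcal Z$. For every open ball $\mathcal B$, the set $(\mathcal B\times\mathbb R^n)\setminus\mathcal Z$ is connected and dense in $\mathcal B\times\mathbb R^n$.*

*Proof.* We first show that A3 holds at every posture. Let $\varphi_t$ be the flow of $Y_i$, and let $Y\in\mathfrak g$. The jet of $\varphi_t^*Y$ at $q$ is analytic in $t$, and all its derivatives at $t=0$ are jets of elements of $\mathfrak g$. It is therefore such a jet for all $t$. Hence the dimension of the space of $n$-jets of $\mathfrak g$ is constant along these flows. The flows connect all postures, because $W$ is invertible.

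The subspace $\mathfrak k=\{Y\in\mathfrak g:Y(\bar q)=0\}$ has codimension $n$. We have $(\bar q,q)\in\mathcal Z$ exactly when $\mathfrak k(q)\ne\mathbb R^n$. These shapes form a real algebraic set in the sines and cosines of the angles.

If this set is infinite, it contains a regular analytic arc $c(s)$. On a subarc where $\dim\mathfrak k(c(s))$ is constant, choose an analytic nonzero covector $\alpha(s)$ annihilating $\mathfrak k(c(s))$. At a point $s_0$ of the subarc, the $n+1$ functionals

$$Y\mapsto\frac{d^k}{ds^k}\big(\alpha(s)Y(c(s))\big)\Big|_{s=s_0},\qquad k=0,\dots,n,$$

are independent on $\mathfrak g$ by A3. They all vanish on a subspace of codimension $n$, a contradiction.

Each fiber of $(\mathcal B\times\mathbb R^n)\setminus\mathcal Z$ over $\mathcal B$ is thus the complement of a locally finite family of parallel lines. It is dense, and it is connected because $n\ge3$. The projection to $\mathcal B$ is open and onto, so the whole set is connected. ∎

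### 4.2. Leaving the Singular Pairs

**Proposition 4.** *Let $\bar q(0)$ lie in an open ball $\mathcal B$, and let $|z(0)|\ne0$. For every $\eta>0$, some maneuver in $\mathcal B$ of duration less than $\eta$ reaches a pair outside $\mathcal Z$.*

*Proof.* Suppose that all states reachable in this way lie over $\mathcal Z$. At any such state, write $M=M(q)$ and $\Delta=W(q)-W(\bar q)$.

Apply $\dot{\bar q}=re_1$. The nominal shape is constant, so by Proposition 3 the shape of $q$ is constant too. Hence $W(q)(rM(\bar q)e_1+\tilde p)\in\mathbb Re_1$ for every $r$. There are therefore scalars $\omega,\rho$ with

$$\tilde p=\omega Me_1,\qquad\Delta Me_1=\rho e_1. \tag{8}$$

Differentiating the first identity along an arbitrary maneuver gives $\dot{\tilde p}-\omega\dot Me_1\in\mathbb RMe_1$. The velocity $w=\dot q$ is arbitrary, since $\bar p$ is. We substitute $p=Mw$ and $\bar p=M(w-\omega e_1)$ in (4) and compare powers of $w$.

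The quadratic terms give $H_q(\bar q,Mw)-H_q(q,Mw)\in\mathbb RMe_1$. The first component of this vector is zero, whereas $M_{11}>0$. Thus

$$\partial_iW(q)=\partial_iW(\bar q)\quad\text{for all }i. \tag{9}$$

Using (9), the linear terms give, for some vector $c$,

$$B\Delta M=\omega F+Me_1c^T,\qquad F_{ij}=\partial_iM_{j1}-\partial_jM_{i1}. \tag{10}$$

The $(1,1)$ entry of (10) and equation (8) show that $c_1=\rho b_1/M_{11}$. Multiply (10) on the left by $\Delta$ and take the trace. Since $\Delta$ is symmetric and $F$ is skew, we get $\operatorname{tr}(\Delta B\Delta M)=\rho^2b_1/M_{11}$. By (8), this is equivalent to

$$\operatorname{tr}(\Delta B\Delta M^\circ)=0,\qquad M^\circ=M-Me_1e_1^TM/M_{11}.$$

The matrix $M^\circ$ is positive semidefinite with range $\operatorname{span}(e_2,\dots,e_n)$, and $B>0$. Hence columns and rows $2,\dots,n$ of $\Delta$ vanish.

Since $\dot{\tilde q}=\Delta\bar p+\omega e_1$, the vector $a=(0,\tilde q_2,\dots,\tilde q_n)$ is the same at all reachable states. Every $\bar q\in\mathcal B$ is reachable. By (9) and analyticity, $W(\cdot+a)-W$ is constant. Its mean over the torus is zero, so $M(\cdot+a)=M$.

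By A2, $m'$ has rank $n-1$ somewhere. Its triangular structure then shows that each $M_{k-1,n}$ has a nonzero first harmonic in $q_k$. Taking $k=n,n-1,\dots,2$ in turn gives $a\in2\pi\mathbb Z^n$.

Now $\Delta=0$. By (10), the skew matrix $\omega F$ has rank at most one, so it vanishes. Since $F_{i1}=\partial_iM_{11}$, assumption A1 gives $\omega=0$ unless $\bar q$ lies in a proper analytic subset. A short straight maneuver leaves that subset immediately, so by continuity $\omega=0$ at all reachable states.

Thus $\tilde p=0$ and $\tilde q$ is constant. Equation (4) gives $G(\bar q+\tilde q)=G(\bar q)$ on $\mathcal B$. For a tilted arm, $G_1$ is a nonzero first harmonic in $q_1$, so $\tilde q_1\in2\pi\mathbb Z$. In both cases $|z(0)|=0$, a contradiction. ∎

### 4.3. Resetting the Error

**Proposition 5.** *Let $\mathcal B$ be an open ball centered at a good posture $q^*$. There is a constant $C$ with the following property. For every $z(0)$ with $|z(0)|\ne0$, every $\theta\in\mathbb R$ and every $\eta>0$, some loop at $q^*$ in $\mathcal B$, of duration less than $\eta$, ends with*

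$$\|\tilde q-\theta e_1\|\le\eta,\qquad\|\tilde p\|\le C|\Lambda(0)-b_1\theta|+\eta. \tag{11}$$

*Proof.* Suppose a maneuver is run $1/\varepsilon$ times faster. In the time $t/\varepsilon$, with all momenta multiplied by $\varepsilon$, we again obtain (4), with $B$ and $G$ replaced by $\varepsilon B$ and $\varepsilon^2G$. We call this the *scaled system*.

*Step 1: position.* Move the nominal arm by $\delta w$ in time $\varepsilon\delta$, where $w$ is a fixed vector. As $\varepsilon\to0$, the scaled initial momentum error tends to zero. For sufficiently small $\varepsilon$, depending on the current $\tilde p$, the displacement of $q$ is therefore

$$\delta\,W(q)M(\bar q)w+O(\delta^2).$$

The error term is uniform in both postures, by periodicity. This is one Euler step for the vector field

$$X_w(\bar q,q)=\big(w,\ W(q)M(\bar q)w\big).$$

By choosing a new $\varepsilon$ at each step, we can follow any finite concatenation of integral curves of these fields. The nominal component is followed exactly, the other component arbitrarily accurately, and the total time is arbitrarily short.

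The fields $X_w$ span the same distribution as the fields $(Y_i(\bar q),Y_i(q))$, so they are bracket generating outside $\mathcal Z$. We leave $\mathcal Z$ by Proposition 4. Proposition 3 and Lemma 3 then allow us to reach $\bar q=q^*$ with $\tilde q$ arbitrarily close to $\theta e_1$. The momentum error may now be very large. However, (5) shows that its first component is arbitrarily close to $\Lambda(0)-b_1\theta$.

*Step 2: momentum.* Use the coordinates of (6) for the scaled system. Put $\xi=(x_j,v_j)_{j\ge1}$ and $\|\xi\|_*^2=\sum_{j\ge1}(\kappa_jx_j^2+v_j^2)$. At $\varepsilon=0$, the averaged linearization satisfies

$$\frac d{dt}\|\xi\|_*^2=2(1-\lambda)\sum_{j\ge1}\kappa_jx_jv_j.$$

For $\lambda=1$ and $\xi\ne0$, the sum on the right is a nontrivial combination of sinusoids with the distinct frequencies $2\sqrt{\kappa_j}$. Waiting until it is nonzero, and then briefly taking $\lambda=0$ or $\lambda=2$, decreases $\|\xi\|_*$. By Section 3.1 and compactness of the unit sphere, there is a finite family of loops in $\mathcal B$ such that, for each $\xi$, the linearization of one of them contracts $\xi$ by a fixed factor.

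Let $X$ be the $\xi$-block of this linearization. Without gravity, the states with $\xi=0$ and $v_0=0$ are fixed, and the system is invariant under shifts of $x_0$. Hence the scaled nonlinear map of the loop satisfies, uniformly in $x_0$,

$$\begin{aligned}\xi^+&=X\xi+O(\|\xi\|^2+\varepsilon\|\xi\|+|v_0|+\varepsilon^2),\\ x_0^+&=x_0+O(\|\xi\|+|v_0|+\varepsilon^2).\end{aligned}$$

Here $v_0=\varepsilon\tilde p_1/\sqrt{M_{11}}$.

Fix $\eta'>0$ and put $L=|\Lambda(0)-b_1\theta|+\eta'$. The starting value $\xi^{(0)}$ is as small as we wish, provided Step 1 is accurate enough and $\varepsilon$ is chosen afterwards. Apply $\lceil\varepsilon^{-1/2}\rceil$ loops, each selected for the current $\xi$. As long as $|\tilde p_1|\le L$ between loops, there is a fixed $\rho<1$ with

$$\|\xi^{(k)}\|_*\le\rho^k\|\xi^{(0)}\|_*+C\varepsilon L.$$

The elapsed time is $O(\varepsilon^{1/2})$. The total changes of $\tilde q$ and $\Lambda$ are $O(\|\xi^{(0)}\|+\varepsilon^{1/2}(1+L))$. Since $\tilde p_1=\Lambda-b_1\tilde q_1$, the bound $|\tilde p_1|\le L$ persists by induction.

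At the end, $\rho^k/\varepsilon$ is negligible. Undoing the scaling gives $\|\tilde p\|\le CL$, where $C$ depends only on the arm and the finite family of loops. Taking $\eta'$ small proves (11). ∎

**Remark 2:** *Step 1 makes each movement so much faster than the preceding one that the accumulated momentum does not matter. The two arms then behave like a system without drift. Step 2 removes that momentum while preserving the position.*

## 5. Controller Design

### 5.1. Performance Prescription

Choose $r>0$ with $6r\le\mu$ and $r<\min_q\operatorname{tr}(BW(q))/d$. By Proposition 1, there is a periodic net of good postures, finite modulo $2\pi$, at distance less than $r$ from every point. Choose $h>0$ so that $y_d$ varies by less than $r$ in time $h$. Choose waypoints $q^k$ in the net with $\|q^k-y_d(kh)\|<r$.

Consecutive waypoints are less than $3r$ apart. Modulo $2\pi$, there are thus finitely many possible waypoint strings of each length. On $[kh,(k+1)h]$, all our nominal motions stay within $r$ of the segment from $q^k$ to $q^{k+1}$. Hence $\|\bar q-y_d\|\le3r\le\mu/2$.

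Let $X_k$ be the transition matrix of uniform motion along this segment in time $h$. Liouville's formula gives

$$\det X_k=e^{-d\gamma_kh},\qquad\gamma_k=\frac1{dh}\int_0^h\operatorname{tr}(BW(\bar q))\,dt.$$

Finish this motion slightly early. Then apply a loop from Proposition 2 approximating $e^{-\gamma_kh}X_k^{-1}\in SL_d(\mathbb R)$, and rest until time $h$. After smoothing, we obtain a *basic step* whose transition matrix is arbitrarily close to $e^{-\gamma_kh}I$.

There are finitely many basic steps modulo $2\pi$. Hence there is $r_0>0$ such that each satisfies

$$|z^+|\le e^{-(\gamma_k-r)h}|z|\qquad\text{when }|z|\le r_0. \tag{12}$$

Decreasing $r_0$, we also have $|z(t)|\le C|z|\le\mu/4$ during the step.

### 5.2. Capture Maneuvers

**Proposition 6.** *There is an integer $\nu$ with the following property. For every waypoint string with $\nu$ steps and every initial error, some smoothed maneuver of duration $\nu h$ follows the string as above and ends with $|z|<r_0$.*

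*Proof.* We may assume $|z(0)|\ne0$. This remains true along every maneuver, by uniqueness of solutions.

For an upright arm, take $\nu=1$. Move to the next waypoint, apply Proposition 5 with $\theta=\Lambda/b_1$ and small $\eta$, and rest for the remaining time.

For a tilted arm, we must first bring $\Lambda$ close to $2\pi b_1\mathbb Z$. Fix a waypoint $q^*$, an angle $\theta$ and a duration $T$. Alternate the resets of Proposition 5 with short rests. By (5), $\Lambda$ has an a priori bound during this time. By (11), the momentum after each reset is therefore bounded independently of the number of resets.

Make the rests short, and the resets accurate and of negligible total duration. Then $q$ is arbitrarily close to $q^*+\theta e_1$ during all rests. By (5), the change of $\Lambda$ is arbitrarily close to

$$T\big(G_1(q^*)-G_1(q^*+\theta e_1)\big).$$

Since $\partial_1G_1(q^*)\ne0$ by G3, the expression in parentheses takes every value in an interval $[-c,c]$. The same $c>0$ works on the whole net.

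Take $\nu$ with $\nu hc>2\pi b_1$. Spend almost all of each step at its waypoint in this manner, and then move quickly to the next. We can bring $\Lambda$ arbitrarily close to $2\pi jb_1$ for some integer $j$. A final reset with $\theta=2\pi j$ makes $|z|$ arbitrarily small. Rest until time $\nu h$, and smooth the maneuver. ∎

The kinetic energy $\mathcal E=\frac12\dot q^TM\dot q$ satisfies $\dot{\mathcal E}=\dot q^T(\tau-G-B\dot q)$. During basic steps, Young's inequality gives

$$\dot{\mathcal E}\le-c_0(\mathcal E-E_0) \tag{13}$$

for some $c_0,E_0>0$. We choose these constants to be valid also for nearby arms and for actuator faults with $\|u_f\|\le1$.

The set $\mathcal K=\{\mathcal E\le E_0+2\}$ is compact modulo $2\pi$. A maneuver from Proposition 6 works on a neighborhood of the state for which it was designed. By compactness, there is an integer $N$ and, for each waypoint string, a list of $N$ *capture maneuvers* such that every state in $\mathcal K$ is sent into $\{|z|<r_0\}$ by at least one of them.

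### 5.3. Control Law and Stability Analysis

The nominal motion is a sequence of cycles. Each cycle consists of $\nu'$ basic steps followed by one capture maneuver, drawn uniformly and independently from the appropriate list. The torque is (2). It is smooth and bounded, because it is assembled from finitely many smooth pieces with the nominal arm at rest near every junction.

Along all these pieces, (13) holds with a larger constant $E_1$ in place of $E_0$. There are also $r_1,C_1>0$ such that, if $|z|\le r_1$ at the start of a capture maneuver, then throughout it

$$|z(t)|\le C_1|z|\le\min(r_0/2,\mu/4).$$

None of these constants depends on $\nu'$. Choose $\nu'$ so large that $\nu'$ basic steps send $\{|z|\le r_0\}$ into $\{|z|\le r_1\}$, and

$$(E_1+1)e^{-c_0\nu'h}\le1. \tag{14}$$

*Proof of Theorem 1.* Call a trajectory *locked* if $|z|<r_0$ at the start of a cycle. A locked trajectory has $|z|\le\mu/4$ during that cycle and $|z|\le r_0/2$ at its end. It therefore remains locked and meets the tolerance forever.

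By (12), a locked trajectory satisfies

$$\limsup_{t\to\infty}t^{-1}\ln|z(t)|\le-l^*+O(r)+O(1/\nu').$$

The first error constant depends only on the arm. The second depends on the maneuvers, which are fixed before $\nu'$. Choosing $r$ small and then $\nu'$ large makes the right side less than $-l$. Since $\bar p$ is bounded, $\dot{\tilde q}=O(|z|)$. Thus $\tilde q$ converges to a point of $\Sigma$, and (3) follows.

For any initial state, we have $\mathcal E\le E_1+1$ after the time $t_0=c_0^{-1}\ln(1+\mathcal E(0))$. By (13) and (14), the capture maneuver of every later cycle starts with $\mathcal E\le E_0+1$. Conditionally on the past, it locks the trajectory with probability at least $1/N$. The probability of remaining unlocked after $k$ such cycles is at most $(1-1/N)^k$. This proves (i). It also gives $\Pr(T_s>t)\le Ce^{-c(t-t_0)}$, which implies the estimate in (iii) after decreasing $c$.

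For a fixed realization, the set of initial states that eventually lock is open. By Fubini's theorem, it has full measure for almost every realization. This proves (ii).

For robustness, cover $\mathcal K$ by finitely many compact sets, each sent into the open set $\{|z|<r_0\}$ by one capture maneuver. These inclusions, and the bounds for a locked cycle, concern finitely many flows on compact sets over bounded times. All have a positive margin, so they survive small changes of the equations in $(q,p)$. The energy estimates were chosen to hold for nearby arms, whose sublevel sets at $E_0+1$ lie in $\mathcal K$. The argument for (iii) therefore applies unchanged. ∎

*Proof of Corollary 1.* Run the construction in consecutive stages, with tolerances $2^{-j}$ and decreasing values of $r$ and $h$. Join successive nets by one smoothed straight step. There are finitely many such joins for each $j$. Hence there is $\delta_j>0$ such that an error $|z|\le\delta_j$ stays below $2^{-j}$ during the join and is locked for stage $j+1$.

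For initial speeds at most $j$, the energy at the start of stage $j$ has a deterministic bound. Run that stage long enough that each such trajectory locks with probability at least $1-2^{-j}$. Then continue until all trajectories locked by that time satisfy $|z|\le\delta_j$. They are then locked in every later stage. Thus the error tends to zero almost surely for each initial state, and Fubini's theorem gives the required torque. ∎

### 5.4. Performance Limits

With frozen sensors, every deterministic controller produces one fixed torque. The following limits therefore apply to feedback controllers as well.

**Proposition 7.** *Fix a locally bounded torque.*

*(a) At every time $t$, there is a nonempty open set of initial states with $\operatorname{dist}(q(t)-y_d(t),\Sigma)>3$. Hence no settling time is common to almost all initial states when $\mu\le3$.*

*(b) Suppose that (3) holds with $l>0$ on a set of positive measure, for one motion $\bar q$ with $\|\bar q-y_d\|\le\mu$. Then $l\le l^*+C\mu$, where $C$ depends only on the arm. If $B=0$, no such $l$ exists.*

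*Proof.* For initial states at rest, $q(0)\mapsto q(t)$ is a map of the torus homotopic to the identity. It is therefore onto, and some initial state has error $\pi$ in its last joint. Continuity gives (a).

For (b), work modulo $\Sigma$ and pass to a subset of positive measure with a common constant in (3). Its image at time $t$ has volume $O(e^{-dlt})$. The divergence in the variables $(q,p)$ is $-\operatorname{tr}(BW(q))$, so by (3) this volume is at least $c\exp(-\int_0^t\operatorname{tr}(BW(\bar q))\,ds)$. Comparing the exponents proves both claims. ∎

## 6. Examples

### 6.1. Example 1: A Planar Manipulator with $n\ge3$ Links

Take links of unit length. Let link $j$ have mass $\varepsilon$, center of mass at its distal end, and moment of inertia $I_j$ about that point, with the $I_j$ distinct. In the absolute angles $\theta_j=q_1+\dots+q_j$, the inertia matrix is

$$M^\theta_{jk}=I_j\delta_{jk}+\varepsilon a_{jk}\cos(\theta_j-\theta_k),\qquad a_{jk}=n+1-\max(j,k).$$

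We verify A1–A3 for small $\varepsilon>0$. The algebra $\mathfrak g$ and the spectrum of $WK$ can be computed in these coordinates.

The entry $M_{1i}=\sum_j\sum_{k\ge i}M^\theta_{jk}$ has positive mean, and $M_{11}$ contains $\cos(\theta_1-\theta_2)$. This gives A1.

For $j<n$, row $j$ of $m'$ is $-\varepsilon\sin(\theta_j-\theta_n)(e_j-e_n)^T$, and the last row is zero. At $\theta_j-\theta_n=\eta^j$, the nonzero singular values of $W^{1/2}m'W^{1/2}$ are comparable to $\eta,\eta^2,\dots,\eta^{n-1}$ as $\eta\to0$. Their squares are the nonzero eigenvalues of $WK$. This gives A2.

For A3, let $\mathfrak g_0$ be the complexification of the Lie algebra of $C^\infty$ limits of families in $\mathfrak g$ as $\varepsilon\to0$. We generate Fourier modes by brackets, as in [15]. Write $\partial_j=\partial/\partial\theta_j$, $V_j=I_j(M^\theta)^{-1}e_j$ and $w_{jk}=\partial_j/I_j+\partial_k/I_k$. Expansion in $\varepsilon$ gives

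$$V_j\to\partial_j,\qquad\varepsilon^{-1}[V_j,V_k]\to a_{jk}\sin(\theta_j-\theta_k)\,w_{jk}.$$

Hence $\mathfrak g_0$ contains $\chi_{jk}w_{jk}$ for $j\ne k$, where $\chi_{jk}=e^{i(\theta_j-\theta_k)}$.

For linear forms $\alpha,\psi$ and constant vectors $u,w$,

$$[e^{i\alpha}u,e^{i\psi}w]=ie^{i(\alpha+\psi)}\big(\psi(u)w-\alpha(w)u\big). \tag{15}$$

For distinct $j,k,s$, this yields

$$\begin{aligned}[\chi_{jk}w_{jk},\chi_{ks}w_{ks}]&=iI_k^{-1}\chi_{js}\big(w_{js}+2\partial_k/I_k\big),\\ [\chi_{jk}w_{jk},\chi_{ks}\partial_j]&=i\chi_{js}\big((I_k^{-1}-I_j^{-1})\partial_j-\partial_k/I_k\big).\end{aligned}$$

The first identity puts $\chi_{js}\partial_k$ in $\mathfrak g_0$ for all distinct indices. The second then gives $\chi_{js}\partial_j$, and $\chi_{js}w_{js}$ gives $\chi_{js}\partial_s$. Thus $\chi_{js}u\in\mathfrak g_0$ for every constant $u$. These fields include $e^{iq_j}u$ for $j\ge2$, and $e^{i(q_2+\dots+q_n)}u$.

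If $\alpha$ and $\psi$ are independent, the vectors in parentheses in (15) span $\ker\alpha+\ker\psi$, which is the whole space. By induction, $\mathfrak g_0$ contains

$$e^{i(k_2q_2+\dots+k_nq_n)}u\qquad\text{for all }k_2,\dots,k_n\ge1\text{ and all }u.$$

These fields realize all jets of fields independent of $q_1$. Finitely many of their real and imaginary parts span the $n$-jets at a point, and spanning is an open condition. Hence A3 holds for small $\varepsilon>0$.

### 6.2. Example 2: Generic Planar and Spatial Manipulators

*Proof of Theorem 2.* The Denavit–Hartenberg parameters, masses, centers of mass and admissible inertia tensors range over a connected open set. The matrix $M$ depends analytically on them. The same is true for planar arms, and Example 1 belongs to both families.

Fix the postures and brackets that verify A1–A3 in Example 1. With these choices, the assumptions follow from the nonvanishing of finitely many analytic functions of the parameters: entries, a derivative, a discriminant and a determinant of jets. None vanishes identically, so their zero sets have measure zero. ∎

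**Remark 3:** *The same argument applies to any connected analytic family of arms, such as one with a fixed industrial geometry, once A1–A3 have been checked for one member.*

## 7. Conclusion

This paper showed that a generic damped manipulator with at least three joints needs neither a working sensor nor a known initial state to track a reference, up to its unavoidable symmetries. A bounded prerecorded torque attains any steady-state tolerance from almost every initial state, at any exponential rate below $l^*$. Its randomized version recovers from every state with probability one, and tolerates small actuator faults and model errors.

The fixed settling time sought in [1] cannot be guaranteed by a deterministic controller under total sensor failure, by Proposition 7. Our construction may also require very large torques and long waiting times. Quantitative bounds, prescribed input saturation, Coulomb friction and the two-joint case are not covered here.

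## Appendix A. Mathematical Background

**Lemma 1 (Stieltjes strings)** [16]: *Let $\kappa_0=0,\kappa_1,\dots,\kappa_{n-1}$ be distinct and nonnegative. There are impulses $k_1,\dots,k_n>0$ at times $s_1<\dots<s_n$, with gaps $t_i=s_{i+1}-s_i$, such that for each $j$ the solution of*

$$c''=-\kappa_j\sum_i k_i\,\delta(s-s_i)\,c$$

*with $c=1$ before $s_1$ has zero slope after $s_n$.*

To see this, take a symmetric tridiagonal matrix $J$ with negative off-diagonal entries and the given spectrum. Its kernel contains a positive vector $\zeta$. Put $k_i=\zeta_i^2$ and $1/t_i=-\zeta_iJ_{i,i+1}\zeta_{i+1}$. If $w$ is an eigenvector for $\kappa_j$, normalized by $w_1=\zeta_1$, the required solution has $c(s_i)=w_i/\zeta_i$.

**Lemma 2 (McLaughlin)** [17]: *Let $d\ge2$, and let a subgroup of $SL_d(\mathbb R)$ act irreducibly. Suppose it is generated by subgroups $\{I+ra\ell:r\in\mathbb R\}$, where $a$ is a nonzero column, $\ell$ is a nonzero row and $\ell a=0$. Then it is either $SL_d(\mathbb R)$ or the full symplectic group of a nondegenerate alternating form.*

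**Lemma 3 (Chow–Rashevskii)** [18]: *If a symmetric family of smooth vector fields is bracket generating on a connected manifold, then any two points are joined by a finite concatenation of its integral curves.*
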